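# A Short Proof of the Tetrad Representation Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. The Problem

A linear causal model can force equations among the correlations of its variables, whatever values its parameters take. Such equations let a researcher test a causal graph without estimating its coefficients, even when some of the variables are unmeasured. The best known are the vanishing tetrad differences

$$\rho_{ij}\rho_{kl}-\rho_{il}\rho_{jk}=0.$$

For acyclic models with uncorrelated errors, Spirtes [8] showed that the graph forces this equation exactly when it has a certain kind of bottleneck, called a choke point. The result is now known as the Tetrad Representation Theorem [9]. The hard part is to get from the equation to the choke point.

I will give a proof that reads the choke point directly off the total effects. It uses $2\times2$ determinants and one differentiation, and it assumes no theorem about systems of paths, the factorization of polynomials, or conditional independence.

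### 1.2. Linear Models and Choke Points

Let $G$ be a finite directed acyclic graph whose vertex set $V$ is a set of random variables. A **linear model** on $G$ has one equation for each vertex $x$:

$$x=\sum_{s\to x}a_{sx}\,s+e_x .$$

The errors $e_x$ are pairwise uncorrelated, with finite variances $\omega_x>0$. Nothing else is assumed about their distribution. I write $\gamma_{xy}$ for covariance and $\rho_{xy}$ for correlation. The graph **linearly implies** an equation if the equation holds for all values of the coefficients $a_{sx}$ and all positive values of the variances $\omega_x$. (In [8] this is also called strong implication.)

Paths are directed, and may consist of a single vertex. A **trek** between $x$ and $y$ is a pair of paths from a common **source**, one to $x$ and one to $y$, that share no other vertex. The two paths are its **$x$-branch** and its **$y$-branch**.

Consider all the treks between some $x\in\{i,k\}$ and some $y\in\{j,l\}$. A vertex that lies on the $y$-branch of every one of them is a **$jl$ choke point**. A vertex that lies on the $x$-branch of every one of them is an **$ik$ choke point**.

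**Theorem A** (Spirtes): Let $i,j,k,l$ be distinct vertices of a finite directed acyclic graph $G$. Then $G$ linearly implies $\rho_{ij}\rho_{kl}-\rho_{il}\rho_{jk}=0$ iff $G$ has a $jl$ choke point or an $ik$ choke point. (Theorem 2.4.2 below.)

This is Theorem A, or Theorem 2.7.2, of [8].

### 1.3. The Method

Attach to each vertex $s$ the pair $v_s$ of its total effects on $j$ and $l$, regarded as polynomials in the coefficients. For example, if the edges are $i\to c$, $k\to c$, $c\to j$, $c\to l$ and $j\to l$, then

$$v_c=(a_{cj},\ a_{cl}+a_{cj}a_{jl}),\qquad v_i=a_{ic}v_c,\qquad v_k=a_{kc}v_c .$$

The effects of $i$, $k$ and $c$ on $j$ and $l$ are in the same ratio. The last of these three vertices, $c$, is a choke point.

The general proof follows this pattern.

1. If the tetrad difference vanishes identically, then the sources of the treks all affect $j$ and $l$ in the same ratio, or all affect $i$ and $k$ in the same ratio (Section 2.2).
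2. The last vertex of the graph whose effects are in that ratio is a choke point (Section 2.3).
3. Conversely, a choke point makes the four covariances factor (Section 2.4).

### 1.4. Earlier Proofs

In [8], necessity of a choke point is proved by comparing monomials and then making a long case analysis of how treks can intersect. Sufficiency is proved through d-separation and partial correlations. Shafer, Kogan and Spirtes [7] simplified the proof and extended the theorem to sets of tetrad differences, building on a graph-theoretic study of treks and choke points. Sullivant [10] gave an algebraic proof, which finds the irreducible factors of each covariance polynomial and then matches the factors on the two sides of the tetrad equation.

The simplest earlier proof I know is that of Sullivant, Talaska and Draisma [11]. They expand the determinant by the Cauchy–Binet formula. They then use the Lindström–Gessel–Viennot lemma [2, 4] to turn its vanishing into a statement about disjoint paths. Finally they apply Menger's theorem in an auxiliary graph made from two copies of $G$. Even for a single tetrad, this route needs the two-path cases of both combinatorial theorems. The proof below never passes through systems of disjoint paths. Both theorems and the auxiliary graph are replaced by the last paragraph of the proof of Lemma 2.2.1 and the few lines of Lemma 2.3.1.

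Several of my ingredients are old, although I prove all that I use. The covariance formula in Lemma 2.1.1 goes back to Wright [13] and appears in [8]. Equation (2) is the $2\times2$ case of Lemma 3.2 of [11]. Vectors of path polynomials such as $v_s$ were used by Mason [6] and Lindström [4] to represent matroids. Proving sufficiency by factoring at the choke point is standard; see [10]. What I have not found in earlier work is the direct argument for necessity, in which the choke point is the last vertex with a given ratio of effects.

### 1.5. Larger Determinants

The proof in [11] yields more than the tetrad theorem, so it is natural to ask whether the present one is shorter only because it does less. For directed acyclic graphs the method also gives their general result. Let $A,B,C_A,C_B\subseteq V$. The pair $(C_A,C_B)$ **t-separates** $A$ from $B$ if every trek between an $x\in A$ and a $y\in B$ has a vertex of $C_A$ on its $x$-branch or a vertex of $C_B$ on its $y$-branch.

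**Theorem B** (Sullivant, Talaska and Draisma): Let $A$ and $B$ be non-empty sets of vertices of a finite directed acyclic graph $G$. The largest rank of $(\gamma_{xy})_{x\in A,\,y\in B}$ in a linear model on $G$ is the least value of $|C_A|+|C_B|$ over pairs that t-separate $A$ from $B$. (Theorem 2.5.1 below.)

The proof of Theorem A does not depend on this extension.

## 2. Appendix

### 2.1. Total Effects

Fix an ordering of $V$ in which every edge runs from an earlier vertex to a later one. The word "last" and the symbol $<$ refer to this ordering.

**Definition 2.1.1:** The **label** of a path is the product of the coefficients of its edges. A one-vertex path has label 1. The **total effect** $b_{sy}$ is the sum of the labels of all paths from $s$ to $y$, regarded as a polynomial in the coefficients.

**Lemma 2.1.1:**

a. $b_{sy}\neq0$ iff there is a path from $s$ to $y$. Also $b_{ss}=1$, and $b_{rs}=0$ if $r>s$.

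b. For every edge $s\to t$ and every vertex $y$,

$$\frac{\partial b_{sy}}{\partial a_{st}}=b_{ty},\qquad\text{and}\qquad \frac{\partial b_{ry}}{\partial a_{st}}=0\ \text{ if } r>s .$$

c. $\gamma_{xy}=\sum_{s\in V}\omega_s\,b_{sx}b_{sy}$.

**Proof.** (a) Distinct paths from $s$ to $y$ have distinct monomials as labels, and vertices increase along a path.

(b) A path from $s$ to $y$ that uses $s\to t$ consists of that edge followed by an arbitrary path from $t$ to $y$. A path that starts later than $s$ cannot use the edge.

(c) Repeated substitution in the equations of the model gives $x=\sum_s b_{sx}e_s$, and the errors are uncorrelated. ∴

**Lemma 2.1.2:** Any two paths from a common vertex, one to $x$ and one to $y$, have final segments that form a trek between $x$ and $y$.

**Proof.** Start both segments at the last vertex that the paths share. ∴

By Lemma 2.1.1, $\gamma_{xx}\geq\omega_x>0$, so the tetrad equation for correlations is equivalent to $\gamma_{ij}\gamma_{kl}-\gamma_{il}\gamma_{jk}=0$. The left side is a polynomial in the coefficients and variances, and the permitted values of these form a non-empty open set. (This remains so if the coefficients are required to be non-zero.) Hence *$G$ linearly implies the tetrad equation iff $\gamma_{ij}\gamma_{kl}-\gamma_{il}\gamma_{jk}$ is the zero polynomial.* From now on the coefficients and variances are indeterminates.

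**Definition 2.1.2:** Let $K$ be the field of real rational functions of the coefficients. The **effect vectors** of a vertex $s$ are the columns

$$u_s=\begin{pmatrix}b_{si}\\ b_{sk}\end{pmatrix},\qquad v_s=\begin{pmatrix}b_{sj}\\ b_{sl}\end{pmatrix}$$

in $K^2$. Let $S$ be the set of vertices for which both are non-zero. Two non-zero vectors in $K^2$ are **parallel** if each is a $K$-multiple of the other, that is, if their determinant is zero.

Being parallel is an equivalence relation on non-zero vectors. By Lemma 2.1.1(a), $S$ contains the source of every trek between $\{i,k\}$ and $\{j,l\}$.

### 2.2. A Vanishing Tetrad Difference Implies Parallel Effects

**Lemma 2.2.1:** If $G$ linearly implies $\rho_{ij}\rho_{kl}-\rho_{il}\rho_{jk}=0$, then the vectors $u_s$ with $s\in S$ are all parallel, or the vectors $v_s$ with $s\in S$ are all parallel.

**Proof.** By Lemma 2.1.1(c),

$$\begin{pmatrix}\gamma_{ij}&\gamma_{il}\\ \gamma_{kj}&\gamma_{kl}\end{pmatrix}=\sum_{s\in V}\omega_s\,u_sv_s^{T}.\tag{1}$$

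The determinant of (1) is the zero polynomial, so it stays zero under any substitution. Given distinct $s,t\in S$, put $\omega_s=\omega_t=1$ and put all the other variances equal to 0. The matrix becomes the product $(u_s\ u_t)(v_s\ v_t)^T$ of two $2\times2$ matrices. Hence

$$\det(u_s,u_t)\,\det(v_s,v_t)=0.\tag{2}$$

So any two members of $S$ have parallel $u$'s or parallel $v$'s.

Suppose that $u_s$ and $u_t$ are not parallel, for some $s,t\in S$. Then $v_s$ and $v_t$ are parallel. For each $r\in S$, the vector $u_r$ fails to be parallel to at least one of $u_s$ and $u_t$. So $v_r$ is parallel to one of $v_s$ and $v_t$, and therefore to both. ∴

### 2.3. Parallel Effects Imply a Choke Point

**Lemma 2.3.1:** Fix a non-zero vector in $K^2$, and let $Z$ be the set of all $s\in V$ for which $v_s$ is non-zero and parallel to it. If $Z$ is non-empty, then its last member $c$ lies on every path from a member of $Z$ to $j$ or to $l$.

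**Proof.** Let $p$ be such a path, and let $s$ be the last vertex of $p$ that belongs to $Z$. Suppose that $s\neq c$, so that $s<c$.

If $p$ ended at $s$, then $s$ would be $j$ or $l$. The corresponding entry of $v_s$ would be $b_{ss}=1$, and that of $v_c$ would be $b_{cs}=0$. This is impossible, since $v_s$ is a multiple of $v_c$.

So $p$ continues along an edge $s\to t$, and $v_t\neq0$ because the rest of $p$ leads from $t$ to $j$ or $l$. Differentiate the identity $\det(v_s,v_c)=0$ with respect to $a_{st}$. By Lemma 2.1.1(b), the derivative of $v_s$ is $v_t$ and the derivative of $v_c$ is 0. Hence

$$\det(v_t,v_c)=0 .$$

Thus $t\in Z$, contrary to the choice of $s$. ∴

**Theorem 2.3.1:** If $G$ linearly implies $\rho_{ij}\rho_{kl}-\rho_{il}\rho_{jk}=0$, then $G$ has a $jl$ choke point or an $ik$ choke point.

**Proof.** If $S$ is empty, there are no treks between $\{i,k\}$ and $\{j,l\}$, and every vertex is a choke point. Otherwise, by Lemma 2.2.1 and the symmetry between the two pairs, we may suppose that the $v_s$ with $s\in S$ are all parallel. Lemma 2.3.1, applied to one of them, gives a vertex $c$ that lies on every path from $S$ to $j$ or $l$. In any trek between $\{i,k\}$ and $\{j,l\}$, the branch to $j$ or $l$ is such a path. ∴

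### 2.4. A Choke Point Implies a Vanishing Tetrad Difference

**Theorem 2.4.1:** If $G$ has a $jl$ choke point or an $ik$ choke point, then $G$ linearly implies $\rho_{ij}\rho_{kl}-\rho_{il}\rho_{jk}=0$.

**Proof.** By symmetry, suppose that $c$ is a $jl$ choke point. Let $x\in\{i,k\}$ and $y\in\{j,l\}$. If $b_{sx}\neq0$, there is a path from $s$ to $x$, so by Lemma 2.1.2 every path from $s$ to $y$ contains $c$. Since $G$ is acyclic, the paths from $s$ to $y$ are then exactly the concatenations of a path from $s$ to $c$ with a path from $c$ to $y$. So $b_{sy}=b_{sc}b_{cy}$ whenever $b_{sx}\neq0$, and

$$\gamma_{xy}=\sum_s\omega_s\,b_{sx}b_{sc}b_{cy}=\gamma_{xc}\,b_{cy}.$$

Hence $\gamma_{ij}\gamma_{kl}$ and $\gamma_{il}\gamma_{jk}$ both equal $\gamma_{ic}\gamma_{kc}b_{cj}b_{cl}$. ∴

**Theorem 2.4.2:** Let $i,j,k,l$ be distinct vertices of a finite directed acyclic graph $G$. Then $G$ linearly implies $\rho_{ij}\rho_{kl}-\rho_{il}\rho_{jk}=0$ iff $G$ has a $jl$ choke point or an $ik$ choke point.

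**Proof.** Combine Theorems 2.3.1 and 2.4.1. ∴

This completes the proof of Theorem A. Two conventions in [8] differ from mine, and neither affects the result.

First, the errors are drawn there as vertices, and a variable without parents serves as its own error. An error vertex has no parent and one child, so it lies on no trek between distinct non-error variables. Tetrads in [8] involve only non-error variables, so the error vertices can be left out.

Second, the definition of a $jl$ choke point $c$ in [8] can be read as a condition on *pairs* of treks. On that reading, $c$ must lie on the branches to $j$ and $l$ of every pair made of an $i,j$ trek and a $k,l$ trek, and of every pair made of an $i,l$ trek and a $k,j$ trek. My condition implies this one, so only sufficiency needs checking. If there is no pair of either kind, both products of covariances are zero, by Lemmas 2.1.1 and 2.1.2. If there is a pair, then $c$ has paths to both $j$ and $l$, and hence so do the sources of the two treks. By Lemma 2.1.2 treks of all four kinds then exist, and the two conditions coincide. The same holds for $ik$ choke points.

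### 2.5. The Same Method Gives Trek Separation

Now let $A$ and $B$ be any non-empty subsets of $V$, and redefine the effect vectors as the columns $u_s=(b_{sx})_{x\in A}$ and $v_s=(b_{sy})_{y\in B}$. As in (1),

$$\Gamma=(\gamma_{xy})_{x\in A,\,y\in B}=\sum_{s\in V}\omega_s\,u_sv_s^T.\tag{3}$$

Ranks and spans are taken over the field $F$ of real rational functions of the coefficients and the variances. A non-zero minor is non-zero at some permitted parameter values, so $\operatorname{rank}\Gamma$ is the largest rank attained in a linear model on $G$. For $X\subseteq V$, write $u(X)$ for the span of the $u_s$ with $s\in X$, and define $v(X)$ likewise.

The next two lemmas take the places of Lemmas 2.2.1 and 2.3.1. Their statements are known. The first is a form of Edmonds' matroid intersection theorem for vectors [1], as used by Lovász [5]. Its proof rests on the familiar fact that a member of maximal rank in a linear space of matrices has its kernel mapped into its image by every other member; compare [3]. The second is usually deduced from Lindström's lemma and Menger's theorem. For other linear treatments of such min-max theorems, see [12].

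**Lemma 2.5.1:** There is a set $X\subseteq V$ with $\dim u(X)+\dim v(V\setminus X)\leq\operatorname{rank}\Gamma$.

**Proof.** Let $X$ be the set of $s$ for which $u_s$ is in the column space of $\Gamma$. The $u_s$ have entries in $K$, so there is a matrix $Q$ with entries in $K$ whose kernel is $u(X)$. Put $N=Q\Gamma$. Since $u(X)$ lies in the column space of $\Gamma$,

$$\operatorname{rank}N=\operatorname{rank}\Gamma-\dim u(X).$$

Let $s\notin X$. Then $Qu_s$ is not in the column space of $N$, because $Qu_s=Q\Gamma w$ would give $u_s\in\Gamma w+u(X)$, and hence $s\in X$. Take any vector $z$ over $F$ with $Nz=0$, and differentiate this equation with respect to $\omega_s$. As $Q$ does not involve the variances, (3) gives

$$(v_s^Tz)\,Qu_s=-N\,\frac{\partial z}{\partial\omega_s}.$$

The right side is in the column space of $N$, so $v_s^Tz=0$. Thus $v_s^T$ annihilates the kernel of $N$, and so lies in its row space. It follows that $\dim v(V\setminus X)\leq\operatorname{rank}N$. ∴

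**Lemma 2.5.2:** For every $X\subseteq V$, some set of $\dim v(X)$ vertices meets every path from $X$ to $B$. Likewise, some set of $\dim u(X)$ vertices meets every path from $X$ to $A$.

**Proof.** By symmetry it suffices to prove the first claim. Let $Z=\{s\in V: v_s\in v(X)\}$, which contains $X$. Let $C$ be the set of $s\in Z$ for which $v_s$ is not in the span of the vectors of later members of $Z$. The $v_c$ with $c\in C$ form a basis of $v(X)$, chosen from last to first, so $|C|=\dim v(X)$.

Let $p$ be a path from $X$ to $B$, and let $s$ be its last vertex in $Z$. If $s\notin C$, then

$$v_s=\sum_{r\in Z,\ r>s}\alpha_rv_r\qquad\text{with }\alpha_r\in F .$$

The path cannot end at $s$, since then $s\in B$, and the entry indexed by $s$ would be 1 on the left and 0 on the right. So $p$ continues along an edge $s\to t$. Differentiating with respect to $a_{st}$ gives $v_t=\sum_r(\partial\alpha_r/\partial a_{st})\,v_r$, by Lemma 2.1.1(b). Thus $t\in Z$, contrary to the choice of $s$. ∴

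**Theorem 2.5.1:** For non-empty sets of vertices $A$ and $B$ in a finite directed acyclic graph, $\operatorname{rank}\Gamma$ is the least value of $|C_A|+|C_B|$ over pairs that t-separate $A$ from $B$.

**Proof.** Take $X$ from Lemma 2.5.1. By Lemma 2.5.2 there are sets $C_A$, meeting every path from $X$ to $A$, and $C_B$, meeting every path from $V\setminus X$ to $B$, with $|C_A|+|C_B|\leq\operatorname{rank}\Gamma$. Every trek has its source in $X$ or in $V\setminus X$, so this pair t-separates $A$ from $B$.

Conversely, let $(C_A,C_B)$ be any t-separating pair, and let $s$ be a vertex. By Lemma 2.1.2, either all paths from $s$ to $A$ meet $C_A$, or all paths from $s$ to $B$ meet $C_B$. In the first case, splitting each path at its first vertex in $C_A$ shows that $u_s\in u(C_A)$. In the second case $v_s\in v(C_B)$ for the same reason. So the terms of (3) can be collected into two matrices, one with its columns in $u(C_A)$ and one with its rows in $v(C_B)$. Hence $\operatorname{rank}\Gamma\leq|C_A|+|C_B|$. ∴
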